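# Action Geometry, Ladders and the Worst Case of Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Howard's Policy Iteration solves a discounted Markov Decision Process (MDP) with $n$ states and $k$ actions per state in $O(k^n/n)$ iterations. In the known exponential lower bounds, however, the base does not grow with $k$. We show that the worst-case number of iterations lies between $\lfloor k/6\rfloor^{n-2}$ and $nk^{n-1}$. The base is therefore $\Theta(k)$, and no bound of the form $f(n)\,k^{\alpha n}$ holds with $\alpha<1$. We also show that three states already force $\Omega(k^{3/2})$ iterations. The proofs treat actions as vectors and move them by transformations whose effect on every advantage is known exactly.

## 1 INTRODUCTION

*Policy Iteration (PI)*, due to Howard (1960), is the standard exact method for solving a *Markov Decision Process (MDP)*. It evaluates the current policy and then gives every state its action of largest advantage. An MDP with $n$ states and $k$ actions per state has $k^n$ policies, and PI never repeats one. Mansour and Singh (1999) improved this trivial bound by a factor of order $n$, and PI has been known to take exponential time since 2010. It has remained open whether the base of the exponential must grow with $k$. To our knowledge, even a bound of the form $f(n)\,\mathrm{poly}(k)$ had not been ruled out.

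In this paper we show that the base is linear in $k$. Our starting point is the geometric view of Mustafin et al. (2025a), in which an action is a vector and its advantage is an inner product. They use advantage-preserving maps of these vectors to make a given MDP easy. We use maps of the same kind to produce hard MDPs. We design a counter in coordinates where coefficients may have either sign, and then transform it into a valid MDP.

### 1.1 Related work

We mention only work on the number of iterations of PI and the sources of the ideas we use.

The $O(k^n/n)$ bound of Mansour and Singh (1999) was improved by a constant factor by Hollanders et al. (2016). Bounds polynomial in $n$, $k$ and $1/(1-\gamma)$, where $\gamma$ is the discount factor, were proved by Ye (2011), Hansen et al. (2013) and Scherrer (2016). For two states, Mustafin et al. (2025b) bound the number of iterations by the number of actions. Other switching rules have better bounds in $n$ and $k$: $\mathrm{poly}(n,k)\,k^{0.7207n}$ for a deterministic rule (Gupta and Kalyanakrishnan, 2017), and $(O(\log k))^n$ for a randomized one (Kalyanakrishnan et al., 2016).

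Fearnley (2010), building on Friedmann (2009), proved an exponential lower bound for Howard's rule. It was extended to discounted MDPs by Hollanders et al. (2012), and Zhong and Ye (2026) recently proved one for deterministic MDPs. As far as we know, the base does not grow with $k$ in any of these results. Ashutosh et al. (2020) studied the dependence on $k$ directly. They obtained $\Omega(k^{n/2})$ iterations for a specially designed switching rule, but for common deterministic rules they gained only a single factor of $k$.

Several of our ingredients have precedents:

- Nested scales, and rescaling to steer a greedy pivot rule, go back to Klee and Minty (1972). See also Amenta and Ziegler (1999) and, for MDPs, Disser and Mosis (2023).
- Rescaling an action through a self-loop is the data transformation of Schweitzer (1971).
- Friedmann and Fearnley delay a useful switch by offering a stream of less useful ones. Our *tags* play this role.
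- Our change of basis is a simple case of the hidden $Z$-matrix idea of Mangasarian (1976).
- Our upper bound is in essence a vertex count for Minkowski sums (Weibel, 2012). We prove it by a standard Helly argument (Matoušek, 2002).

### 1.2 Main Contributions

Let $I(n,k)$ be the largest number of iterations of Howard's PI on a discounted MDP with $n$ states and at most $k$ actions per state.

- We prove $I(n,k)\le nk^{n-1}$, which improves on $O(k^n/n)$ when $k\gg n^2$. We also introduce *ladder systems*, a simple model of computation, and show that PI simulates them step for step (Section 3).
- We build a ladder system that counts in base $\lfloor k/6\rfloor$ with one state per digit. It gives $I(n,k)\ge\lfloor k/6\rfloor^{n-2}$, which determines the base of the exponential up to a constant factor. For fixed $n$ it determines the exponent of $k$ to within one (Section 4).
- We prove $I(3,k)=\Omega(k^{3/2})$. Thus three is the smallest number of states for which PI can be superlinear in the number of actions (Section 4.1).

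## 2 Basic MDP setting

An MDP has states $1,\dots,n$, a finite set of actions and a discount factor $\gamma\in(0,1)$. Each action $a$ belongs to one state $\mathrm{st}(a)$, and has a reward $r^a$ and a transition probability vector $p^a$. State $s$ has $m_s\ge1$ actions. The *advantage* of $a$ at a vector $V\in\mathbb R^n$ is
$$\mathrm{adv}(a,V)=r^a+\gamma\,p^a\cdot V-V(\mathrm{st}(a)).$$
A policy $\pi$ selects one action in every state. Its value $V^\pi$ is the unique vector at which all actions of $\pi$ have advantage zero. The *greedy action* of a state at $V$ is its action of largest advantage, with ties broken by a fixed order.

**Algorithm 1 (Howard's Policy Iteration).** Start from a policy $\pi_0$. While some action has positive advantage at $V^{\pi_t}$, let $\pi_{t+1}$ consist of the greedy actions at $V^{\pi_t}$.

In each iteration no value decreases and some value increases (Puterman, 1994), so the policies of a run are distinct. The maximum that defines $I(n,k)$ ranges over all rewards, transitions, discount factors and initial policies.

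**Note.** In our lower bounds the action of largest advantage is always unique, so they hold under every tie-breaking rule.

## 3 GEOMETRY OF POLICY ITERATION

Following Mustafin et al. (2025a), associate with an action $a$ of state $s$ the **action vector** $a^+=(r^a,\ \gamma p^a-e_s)$, where $e_s$ is the $s$-th unit vector. Then $\mathrm{adv}(a,V)=a^+\cdot(1,V)$.

The last $n$ coordinates of $a^+$ obey two constraints. They sum to $\gamma-1$, and only coordinate $s$ is negative. The first constraint gives our upper bound. The second is the obstacle that the lower bound has to get around.

### 3.1 Greedy policies in action space

Since all action vectors have the same coordinate sum, adding a constant to $V$ changes all advantages equally. Thus $n$ greedy choices are made from only $n-1$ real parameters.

**Theorem 3.1.** *For $n\ge2$, PI performs at most $\sum_{s}\prod_{s'\ne s}m_{s'}$ iterations. In particular, $I(n,k)\le nk^{n-1}$.*

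*Proof.* Consider a run $\pi_0,\dots,\pi_T$, and identify $\{V:V(n)=0\}$ with $\mathbb R^{n-1}$. For $1\le t\le T$, let $z_t$ be the point of this space that differs from $V^{\pi_{t-1}}$ by a constant vector. The actions of $\pi_t$ are greedy at $z_t$.

Let $Q_a$ be the convex hull of $\{z_t:a\in\pi_t\}$. The set on which $a$ is greedy is an intersection of open and closed half-spaces, so $a$ is greedy on all of $Q_a$.

Fix $t\ge1$. The compact set $\bigcap_sQ_{\pi_t(s)}$ contains $z_t$. Let $v$ be its lexicographically smallest point, and let $W$ be the convex set of all points lexicographically smaller than $v$. The $n+1$ convex sets $W,Q_{\pi_t(1)},\dots,Q_{\pi_t(n)}$ have no common point. By Helly's theorem in $\mathbb R^{n-1}$, some $n$ of them have no common point, and these must include $W$.

Hence, for some state $s$, the point $v$ is also the smallest point of $\bigcap_{s'\ne s}Q_{\pi_t(s')}$. So $s$ and the other $n-1$ actions of $\pi_t$ determine $v$. They then determine $\pi_t(s)$, which is the greedy action at $v$. As $\pi_1,\dots,\pi_T$ are distinct, the bound follows. ∎

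For $n=2$ this recovers the bound of Mustafin et al. (2025b).

### 3.2 MDP transformation

We use two operations on action vectors. The first is a change of basis, applied to the action vectors and dually to the values, which preserves all advantages. The second multiplies one action vector by a positive weight. It preserves the value of every policy and the sign of every advantage, but it changes which action is greedy. Together they let us prescribe advantages almost freely.

**Lemma 3.2.** *Suppose that each of $N$ states has a finite nonempty set of action labels. Let each label $a$ of state $s$ carry a weight $w_a\in(0,1]$ and a function*
$$G_a(y)=b_a+u_a\cdot y-y_s,\qquad y\in\mathbb R^N,\qquad\|u_a\|_1\le\frac1{2N+1}.$$
*For a policy $\pi$, let $y^\pi$ be the common zero of the $G_a$ with $a\in\pi$. There is an MDP with these actions and one additional single-action state in which*
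$$\mathrm{adv}(a,V^\pi)=w_a\,G_a(y^\pi)\quad\text{for all labels }a\text{ and policies }\pi.$$

*Proof.* The point $y^\pi$ exists and is unique, since it is the fixed point of a contraction in the maximum norm. Make the invertible substitution $y=V-\frac{\mathbf 1\cdot V}{2N}\mathbf 1$. Then
$$G_a=b_a+(q_a-e_s)\cdot V,\qquad q_a=u_a+\frac{1-\mathbf 1\cdot u_a}{2N}\,\mathbf 1.$$
The coefficient of $\mathbf 1$ in $q_a$ is at least $1/(2N+1)$, so $q_a\ge0$. Also $\mathbf 1\cdot q_a=(1+\mathbf 1\cdot u_a)/2\le2/3$.

Add an absorbing state with reward zero, so that its value is zero. Put $\gamma=1-\min_aw_a/3$. Define the reward of $a$ and its probabilities of moving to the first $N$ states by
$$r^a=w_ab_a,\qquad\gamma p^a=(1-w_a)e_s+w_aq_a.$$
These probabilities are nonnegative, and their sum is at most $(1-w_a/3)/\gamma\le1$. Send the remaining probability to the absorbing state.

We now have $\mathrm{adv}(a,V)=w_aG_a(y)$ whenever $V$ vanishes at the absorbing state. In particular, $V^\pi$ corresponds to $y^\pi$. ∎

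With rapidly decreasing weights, the greedy action is the first improving action of a list. This suggests the following model.

**Definition 3.3.** A **ladder system** has $N$ *registers*. Each register has a finite ordered list of *rungs* and a finite nonempty set of *tags*. All rungs and tags are affine functions on $\mathbb R^N$. We require scales $\sigma_s>0$ such that every rung $f$ of register $s$ satisfies
$$\sum_j\left|\frac{\partial f}{\partial x_j}\right|\frac{\sigma_s}{\sigma_j}\le\frac1{2N+2}.\tag{1}$$
A *configuration* selects a current rung $f_s$ and a current tag in every register. Its *point* is the solution $x$ of the equations $x_s=f_s(x)$, which exists and is unique by (1).

**Definition 3.4.** Consider a configuration with point $x$. The *best tag* of register $s$ is its tag of largest value at $x$. A rung $f$ of register $s$ is *open* in either of two cases:

- it is not the current rung, and $f(x)>x_s$;
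- it is the current rung, and the current tag is not the best tag.

In a **step**, all registers simultaneously move to their first open rung and take their best tag. The step is **regular** if the following hold in every register $s$:

1. The best tag is unique.
2. An open rung exists.
3. Every rung before the first open one, other than the current rung, has value strictly below $x_s$.

Tags do not affect the point. They make a register wait: it cannot move to a later rung while its best tag keeps changing.

**Theorem 3.5.** *Suppose that a ladder system with $N$ registers, each having at most $k$ rung–tag pairs, makes $T$ consecutive regular steps. Then $I(N+1,k)\ge T$.*

*Proof.* The proof is given in Appendix B.1. ∎

## 4 COUNTING WITH POLICY ITERATION

A counter has to keep its higher digits still and reset a digit after it overflows. PI seems to allow neither, since it switches every improvable state and only switches to better actions.

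Tags solve the first difficulty. Two fast registers produce a clock signal that changes the best tags of the other registers. To reset a digit, we let it climb onto an *exit rung* whose value decreases with the next digit. When that digit advances, the exit rung drops below the bottom of the ladder, and returning to the bottom becomes an improvement.

Fix integers $K\ge2$ and $D\ge2$, and put $L=2K+1$. The **counter** has registers $0,1,\dots,D$.

- **Register 1** has the single tag $0$. Its first rungs are the *plain rungs*, the constants $i=0,\dots,L-1$. They are followed by the exit rungs
$$i+(L+3)(d-x_2),\qquad d=0,\dots,K-1,\quad i=L,L+1,L+2,$$
in lexicographic order of $(d,i)$.
- **Register 0** is a copy of register 1 in which $(-1)^i/4$ is added to every rung with index $i$.
- **Register $j$**, for $2\le j\le D$, begins with the plain rungs $0,\dots,K-1$. If $j<D$, they are followed by the exit rungs
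$$K+(K+1)(d-x_{j+1}),\qquad d=0,\dots,K-1,$$
in order of $d$. The register has three tags:
$$\ell_+=x_0-x_1,\qquad\ell_-=x_1-x_0,\qquad\ell_{\rm carry}=x_{j-1}-K_{j-1}+\tfrac12.$$
Here $K_1=L$, and $K_j=K$ for $j\ge2$.

Normally $\ell_+$ and $\ell_-$ take turns being best, so register $j$ waits. When register $j-1$ overflows, $\ell_{\rm carry}$ is best twice in a row, and register $j$ advances once. Appendix A.1 shows part of a run.

**Theorem 4.1.** *For all $n\ge4$ and $k\ge12$,*
$$I(n,k)\ge\lfloor k/6\rfloor^{\,n-2}.$$

*Proof.* The proof is given in Appendix B.2. ∎

**Corollary 4.2.**

1. *For every $k\ge12$, all limit points of $I(n,k)^{1/n}$ as $n\to\infty$ lie in $[\lfloor k/6\rfloor,\,k]$.*
2. *$I(n,k)=k^{(1-o(1))n}$ as $\min(n,k)\to\infty$.*
3. *There is no function $f$ and no constant $\alpha<1$ such that $I(n,k)\le f(n)\,k^{\alpha n}$ for all $n$ and $k$.*

*Proof.* The first two claims follow from Theorem 4.1 and $I(n,k)\le k^n$. For the third, fix $n\ge4$ with $n-2>\alpha n$ and let $k$ grow. ∎

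For large $n$ and $k$, the worst case of Howard's rule is thus exponentially worse than those of the rules of Gupta and Kalyanakrishnan (2017) and Kalyanakrishnan et al. (2016).

**Note.** The bound does not rely on an unusual initial policy. Replace every reward $r^a$ by $\mathrm{adv}(a,V^{\pi_0})$. This is the reward transformation of Mustafin et al. (2025a): it subtracts $V^{\pi_0}$ from the value of every policy and preserves all advantages. The policy of largest immediate rewards is now $\pi_1$, so starting there saves only one iteration.

### 4.1 MDPs with three states

With two states, PI takes at most $2k$ iterations by Theorem 3.1. With three states we have only two registers, which leaves no room for a separate clock. However, the two registers can reset each other. One runs many times through a long ladder. The other has many short ladders and runs many times through each of them.

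**Theorem 4.3.** *For all $k\ge8$, $I(3,k)\ge\lfloor\sqrt{k/2}\rfloor^{3}$.*

*Proof.* The proof is given in Appendix B.3. ∎

## 5 CONCLUSION

We have shown that the worst-case number of iterations of Howard's Policy Iteration is exponential in $n$ with base $\Theta(k)$. Counting policies therefore gives the right answer up to a constant in the base. The main tool was a transformation of action vectors that turns ladder systems into MDPs.

Two finer questions remain. We have not determined the constant in the base, and our lower bound says nothing about very small $k$. For fixed $n$, we place the exponent of $k$ only in $[n-2,\,n-1]$, and in $[3/2,\,2]$ when $n=3$.

## A ADDITIONAL REMARKS ON THE COUNTER

### A.1 Example of a Carry

Take $K=2$ and $D=3$, so that $L=5$. The table shows a carry passing from register 1 to register 3. The letter c stands for $\ell_{\rm carry}$.

| time | 12 | 13 | 14 | 15 | 16 | 17 | 18 | 19 |
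|---|---|---|---|---|---|---|---|---|
| $x_1$ | 4 | 5 | 6 | −1 | 0 | 1 | 2 | 3 |
| best tag of register 2 | + | c | c | − | + | − | + | − |
| $x_2$ | 1 | 1 | 1 | 2 | 2 | −1 | 0 | 0 |
| best tag of register 3 | + | − | + | c | c | − | + | − |
| $x_3$ | 0 | 0 | 0 | 0 | 0 | 1 | 1 | 1 |

### A.2 Discount factor and self-loops

Our discount factors depend on $n$ and $k$ and are close to one. This is unavoidable, because PI takes $O\big(\frac{nk}{1-\gamma}\log\frac1{1-\gamma}\big)$ iterations as $\gamma\to1$ (Scherrer, 2016).

The self-loops of the first $N$ states in Lemma 3.2 can be removed at the cost of $N$ more states. Give each such state $s$ a companion $s'$ whose only action has reward zero and leads to $s$. Then $V^\pi(s')=\gamma V^\pi(s)$ for every policy.

Take $\gamma=1-\min_aw_a/6$, and replace the self-loop of $a$ by a move to $s'$ with probability $(1-w_a+w_aq_a(s))/\gamma^2$. The total probability assigned outside the absorbing state is at most $(1-w_a/3)/\gamma^2\le1$, and the advantages are unchanged. Hence $k^{\Omega(n)}$ iterations also occur when no state with a choice of actions has a self-loop.

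## B THEOREM PROOFS

### B.1 Proof of Theorem 3.5

The actions of state $s$ will be the rung–tag pairs $a=(f,\ell)$ of register $s$, so that policies correspond to configurations. For $\eta>0$, define the *gap*
$$g_a(x)=f(x)+\eta\,\ell(x)-x_s.$$
Put $y_s=\sigma_sx_s$ and $G_a(y)=\sigma_sg_a(x)$. By (1), the functions $G_a$ satisfy the hypothesis of Lemma 3.2 for all sufficiently small $\eta$. Let $x^\pi_\eta$ be the common zero of the gaps of the actions of $\pi$. As $\eta\to0$, it tends to the point of the configuration $\pi$.

Let $\pi_0,\dots,\pi_T$ be the given configurations. Fix $t<T$ and a register $s$. Let $(f_0,\ell_0)$ be its pair in $\pi_t$, and let $(f_1,\ell_1)$ be its pair in $\pi_{t+1}$. By regularity and continuity, the following statements hold at $x=x^{\pi_t}_\eta$ for all sufficiently small $\eta$.

1. The tag $\ell_1$ is strictly larger than every other tag. So, on each rung, the action with tag $\ell_1$ has strictly the largest gap.
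2. On every rung before $f_1$, other than $f_0$, all gaps are negative.
3. If $f_1\ne f_0$, the gap of $(f_1,\ell_1)$ is positive.
4. On the current rung, the gap of $(f_0,\ell)$ is exactly $\eta\,(\ell(x)-\ell_0(x))$, because the gap of $(f_0,\ell_0)$ is zero.

If $f_1=f_0$, then the current rung is open, so $\ell_1\ne\ell_0$. By statements 1 and 4, the action $(f_1,\ell_1)$ then has positive gap. If $f_0$ comes before $f_1$, then the current rung is not open, so $\ell_1=\ell_0$ and no action on $f_0$ has positive gap.

In all cases, $f_1$ is the first rung that carries an action of positive gap, and $(f_1,\ell_1)$ has strictly the largest gap on that rung. There are finitely many pairs $(t,s)$, so we can fix one $\eta$ that works for all of them.

Let $g_{\min}>0$ be the smallest gap of the selected actions $(f_1,\ell_1)$ over all $t$ and $s$. Let $g_{\max}$ be the largest gap of any action at any of the $T$ points. Choose $0<\theta<g_{\min}/g_{\max}$, give weight $\theta^i$ to all actions on the $i$-th rung of each register, and apply Lemma 3.2.

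If $f_1$ is the $i$-th rung, the advantage of $(f_1,\ell_1)$ at $V^{\pi_t}$ is at least $\sigma_s\theta^ig_{\min}>0$. Every other action of the state has a smaller advantage:

- Actions on earlier rungs have nonpositive advantage.
- Other actions on the same rung have the same weight and a smaller gap.
- Actions on later rungs have advantage at most $\sigma_s\theta^{i+1}g_{\max}<\sigma_s\theta^ig_{\min}$.

Therefore PI moves from $\pi_t$ to $\pi_{t+1}$ for every $t<T$. ∎

### B.2 Proof of Theorem 4.1

Take the counter with $K=\lfloor k/6\rfloor$ and $D=n-2$. It has $N=n-1$ registers. Registers 0 and 1 have $L+3K=5K+1$ rung–tag pairs each, and the others have at most $6K$.

Every rung is constant or depends on a single register of higher index, with slope at most $L+3$ in absolute value. So (1) holds with $\sigma_j=\big((2N+2)(L+3)\big)^j$.

We use the following notation.

- $P_1=L+3=2K+4$ and $P_j=K^{j-1}P_1$ are the periods. They are even and at least $8$.
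- $C_j=\{hP_j+2j-3:\ h\ge1\}$ is the set of *carry times* of register $j\ge1$. For its $h$-th element $c$, put $d_j(c)=(h-1)\bmod K$.
- $\nu_j(t)$, for $j\ge2$, is the number of elements of $C_{j-1}$ that are at most $t$.
- $T=P_D-2$, so that $T\ge K^D$.

For $j\ge2$, the definition of the carry times gives
$$c\in C_j\iff c-2\text{ is an element of }C_{j-1}\text{ whose position is a multiple of }K.\tag{2}$$

**The schedule.** We specify a configuration for each time $0\le t\le T$. All statements below concern times in this range.

- Registers 0 and 1 use the index $i=t\bmod P_1$. If $i<L$, they are on plain rung $i$. Otherwise $t\in\{c-2,c-1,c\}$ for some $c\in C_1$, and they are on exit rung $(d_1(c),i)$.
- Register $j\ge2$ is on exit rung $d_j(c)$ if $t\in\{c-2,c-1,c\}$ for some $c\in C_j$. Otherwise it is on plain rung $\nu_j(t)\bmod K$.
- The tag of register $j\ge2$ is $\ell_-$ at time $0$. At time $t\ge1$ it is the best tag at the point of time $t-1$, which Lemma B.2 shows to be unique.

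Every $c\in C_D$ satisfies $c-2\ge P_D+2D-5>T$. So the schedule never asks register $D$ for an exit rung.

**Lemma B.1.** *Let $1\le j<D$, $c\in C_j$ and $d=d_j(c)$.*

1. *We have $x_{j+1}=d$ at times $c-3$, $c-2$ and $c-1$.*
2. *At times $c-2$ and $c-1$, the values of $x_j$ are $L$ and $L+1$ if $j=1$, and both are $K$ if $j\ge2$.*
3. *At time $c$, we have $x_{j+1}=d+1$ and $x_j=-1$.*

*Proof.* By (2), register $j+1$ can be on an exit rung only at times $c'$, $c'+1$ and $c'+2$ with $c'\in C_j$. Elements of $C_j$ are at least $8$ apart. So at times $c-3$, $c-2$ and $c-1$ the register is on a plain rung, and $\nu_{j+1}\equiv d\pmod K$. This proves claim 1. Claim 2 follows by substitution into the exit rungs.

At time $c$, if $d<K-1$, register $j+1$ is on plain rung $d+1$. If $d=K-1$, then $c+2\in C_{j+1}$ by (2), and $j+1<D$ because $c\le T$. Claim 2 for register $j+1$ then gives $x_{j+1}=K=d+1$. In both cases, substitution gives $x_j=-1$. ∎

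**Lemma B.2.** *The best tag of register $j\ge2$ is always unique. Its current rung is open at time $t$ if and only if $t+1\notin C_{j-1}$.*

*Proof.* Registers 0 and 1 are always on corresponding rungs, and $P_1$ is even. Hence $x_0-x_1=(-1)^t/4$.

By Lemma B.1, $x_{j-1}\ge K_{j-1}$ at the times $c-2$ and $c-1$ with $c\in C_{j-1}$. At these times $\ell_{\rm carry}\ge1/2$, so it is the unique best tag. At all other times $x_{j-1}\le K_{j-1}-1$, so $\ell_{\rm carry}\le-1/2$. The unique best tag is then $\ell_+$ for even $t$ and $\ell_-$ for odd $t$.

Thus the best tags at times $t-1$ and $t$ coincide exactly when $t=c-1$ for some $c\in C_{j-1}$. This proves the claim for $t\ge1$. At time $0$, the current tag $\ell_-$ is not best, and $1\notin C_{j-1}$. ∎

We now check that, for each $t<T$, the step from time $t$ is regular and leads to the configuration scheduled for time $t+1$. The tags agree by definition, so only the rungs need to be checked.

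**Register $j\ge2$ on plain rung $d$.** All earlier rungs have value below $x_j=d$. There are three cases.

- If $t+1\notin C_{j-1}$, the current rung is open and the register stays. By (2), the schedule also leaves it in place.
- If $t+1\in C_{j-1}$ and $d<K-1$, the first open rung is plain rung $d+1$, as scheduled.
- If $t+1\in C_{j-1}$ and $d=K-1$, then $c=t+3\in C_j$ by (2). Also $j<D$, because $c-2\le T$. Lemma B.1 gives $x_{j+1}=d_j(c)$. So the exit rungs before $d_j(c)$ have value at most $-1$, while exit rung $d_j(c)$ has value $K>x_j$. The register moves to this rung, as scheduled.

**Register $j\ge2$ on an exit rung.** Let $c\in C_j$ be the associated carry time.

- If $t\in\{c-2,c-1\}$, then $x_j=K$. Plain rungs have value at most $K-1$, and earlier exit rungs have value at most $-1$. Since $c-2\in C_{j-1}$, we have $t+1\notin C_{j-1}$. So the current rung is open and the register stays.
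- If $t=c$, then $x_j=-1$. The first rung of the list, plain rung $0$, is open. This matches the schedule, since $K$ divides $\nu_j(c+1)$.

**Register 1.** It has one tag, so its current rung is never open. Let $i=t\bmod P_1$.

- If $i<L-1$, all earlier rungs have smaller value, and the first open rung is plain rung $i+1$.
- If $i\in\{L-1,L,L+1\}$, then $t\in\{c-3,c-2,c-1\}$ for some $c\in C_1$. By Lemma B.1, $x_1=i$ and $x_2=d_1(c)$. Exit rungs with $d<d_1(c)$ have value at most $-1$, and those with $d=d_1(c)$ have values $L,L+1,L+2$. So the first open rung is $(d_1(c),i+1)$. Every rung before it, other than the current one, has value below $i$.
- If $i=L+2$, then $x_1=-1$ and plain rung $0$ is open.

**Register 0.** Each comparison just made for register 1 was between distinct integers. Changing both sides by $\pm1/4$ preserves it, so register 0 makes the same moves.

The counter therefore makes $T\ge K^D$ regular steps, and Theorem 3.5 completes the proof. ∎

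### B.3 Proof of Theorem 4.3

Put
$$K=\lfloor\sqrt{k/2}\rfloor\ge2,\qquad P=K^2+K-1,\qquad\delta=\frac1{72P(K+1)},\qquad\tau_h=h(K+1)+K-1.$$
Note that $\tau_{K-1}=P-1$. We use two registers, each with the single tag $0$, so a current rung is never open.

- The rungs of register 1 are the constants $1,\dots,P-1$, followed by the exit rungs $2P(J-x_2)$ for $J=1,\dots,K$.
- The rungs of register 2 form consecutive blocks $J=1,\dots,K$. Block $J$ consists of the constants $J+\delta i$ for $i=0,\dots,K-1$, followed by the exit rungs
$$J+\delta\big(K+(K+1)(\tau_h-x_1)\big),\qquad h=0,\dots,K-2.$$

The registers have $K^2+2K-2$ and $2K^2-K$ rungs, and both numbers are at most $2K^2\le k$. Condition (1) holds with $\sigma_1=1$ and $\sigma_2=12P$.

**The schedule.** The configurations are indexed by pairs $(J,t)$ with $1\le J\le K$ and $0\le t<P$, in lexicographic order. Write $t=h(K+1)+i$ with $0\le i\le K$.

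- Register 1 is on exit rung $J$ if $t=0$, and on the constant $t$ otherwise.
- Register 2 is on the constant $J+\delta i$ if $i<K$, and on exit rung $h$ of block $J$ if $i=K$.

Substitution gives $x_1=t$ in all cases. It gives $x_2=J+\delta i$ if $i<K$, and $x_2=J-\delta$ if $i=K$. We check the step from each configuration except the last.

**Register 1.** If $t<P-1$, the first open rung is the constant $t+1$. The rungs before it, other than the current one, have value below $t$. If $t=P-1$, then $J<K$ and $J\le x_2\le J+1/2$. So exit rungs $1,\dots,J$ have nonpositive value, while exit rung $J+1$ has value at least $P>x_1$ and is the first open rung.

**Register 2.** Every rung in a block before $J$ has value at most
$$J-1+\delta\big(K+(K+1)P\big)<J-\delta\le x_2.$$
Within block $J$ there are three cases.

- If $i<K-1$, the first open rung is the next constant.
- If $i=K-1$, then $x_1=\tau_h$, and the exit rungs with index below $h$ have value less than $J$. If $h\le K-2$, exit rung $h$ has value $J+\delta K>x_2$ and is the first open rung. If $h=K-1$, then $t=P-1$ and no rung of the block is open, so the register moves to the first rung of block $J+1$.
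- If $i=K$, then $x_2=J-\delta$, and the first rung of block $J$ is open.

All these steps are regular and follow the schedule. There are $KP-1\ge K^3$ of them, so Theorem 3.5 gives $I(3,k)\ge K^3$. ∎
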